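# Carbon Copying With Feedback: The High-SINR Capacity for Two Gaussian Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter sends one message to two receivers. Each link adds white Gaussian noise and a white Gaussian interference that only the transmitter knows, noncausally. We ask what noiseless feedback of both outputs is worth. With one receiver, or without interference, feedback does not increase capacity.

We find the feedback capacity in the limit of large transmit power $P$, for any fixed covariances of the interferences and the noises. For independent interferences of power $Q$ and independent unit noises, it is $\frac12\log\frac{P}{1/2+\sqrt Q}+o(1)$ when $Q\ge1$. In this limit feedback helps exactly when $Q>1$, and the gain tends to a quarter of a bit as $Q$ grows.

For equal interference powers and equal noise powers we also bound the feedback capacity at every $P$. The bounds differ by less than $0.04$ bit if the noises are independent or positively correlated. The upper bound is exact for weak interference, and for antipodal interferences above an explicit power.

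## I. Introduction

Gel'fand and Pinsker [2] found the capacity of a memoryless channel whose state the transmitter knows in advance. Costa [3] showed that an additive Gaussian state of this kind costs nothing. Merhav and Weissman [4] showed that feedback does not increase the Gel'fand–Pinsker capacity. Feedback also fails to increase the common-message capacity of a memoryless broadcast channel without state; see, e.g., [5].

Khisti, Erez, Lapidoth and Wornell [1] combined the two settings, so that a common message must reach receivers with different interferences. Take two receivers, independent interferences of power $Q$, and unit noises. They showed that at high signal-to-interference-plus-noise ratio (SINR) the capacity is $\frac12\log(P/N)+o(1)$, with effective noise $N=1+Q/2$ for $Q\le2$ and $N=\sqrt{2Q}$ for $Q\ge2$. They also observed that a weaker form of their converse survives feedback. For independent noises it says that the effective noise remains at least $\sqrt{Q+1}$. They did not determine whether feedback gives any gain. Later work on this channel, such as [6], [7], treats the case without feedback, and we know of no improvement on their feedback bounds.

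Feedback does enlarge the Gaussian broadcast region for *private* messages. This was shown by Ozarow and Leung [8], and better linear codes appear in [9]–[11]. Multiuser feedback codes were adapted to known interference in [12], [13]. Feedback also helps multicasting from several transmitters [14].

This paper determines the value of feedback for two receivers at high SINR. For independent interferences and independent noises the effective noise is
$$
N^*=\begin{cases}1+Q/2,& Q\le1,\\[2pt] \tfrac12+\sqrt Q,& Q\ge1.\end{cases}
$$
So feedback increases the common-message capacity at high SINR as soon as the interference is stronger than the noise. The high-SINR feedback bound of [1] is loose for every $Q>0$. For equal noise powers, an asymptotically optimal scheme adds a four-tap filter to an ordinary Gaussian codeword and subtracts the average interference. It uses no binning, and it looks only one symbol ahead.

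The converse combines the joint-entropy argument of [1] with El Gamal's sequential use of the entropy power inequality [15], which also underlies the outer bound of [8]. The scheme has the block-linear form of Cover and Pombra [16], and its handling of past noise is related to the noise cancellation of [11]. The new element is a filter on the interference that makes this converse tight at both receivers at once.

Section II gives the model. Section III treats high SINR, and Section IV treats finite power on symmetric channels. Section V lists what remains open. The converses are proved in the Appendices.

## II. Multicast Channel Model With Feedback

**Definition 1.** The outputs at time $i$ are
$$
Y_{k,i}=X_i+S_{k,i}+Z_{k,i},\qquad k=1,2.
$$
The pairs $(S_{1,i},S_{2,i})$ are i.i.d. zero-mean jointly Gaussian with variances $Q_1,Q_2$. The pairs $(Z_{1,i},Z_{2,i})$ are i.i.d. zero-mean jointly Gaussian with variances $\sigma_1^2,\sigma_2^2>0$ and correlation coefficient $\rho\in[-1,1]$. The interferences, the noises and the message are independent. The channel is *symmetric* if $Q_1=Q_2$ and $\sigma_1=\sigma_2=1$.

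**Definition 2.** A $(2^{nR},n)$ feedback code has a uniform message $W$ and inputs
$$
X_i=f_i(W,S_1^n,S_2^n,Y_1^{i-1},Y_2^{i-1}),\qquad \sum_{i=1}^nE X_i^2\le nP,
$$
where $P>0$. Receiver $k$ estimates $W$ from $Y_k^n$. The feedback capacity $C_{\rm fb}$ is the supremum of the rates at which both error probabilities can tend to zero. The capacity without feedback is $C$.

The transmitter knows the inputs and the interferences, so feedback amounts to knowledge of the past noises. The capacity $C$ does not depend on $\rho$ [1, Lemma 1], but $C_{\rm fb}$ may.

As in [1], put $A=(S_1+S_2)/2$ and $D=(S_1-S_2)/2$. Let $q=ED^2$. Put $V=Z_1-Z_2$ and regress each noise on $V$:
$$
Z_k=Z_0+c_kV,\qquad c_1-c_2=1,\qquad Z_0\text{ independent of }V. \tag{1}
$$
If $V=0$, take $c_1=-c_2=\frac12$. Let $\tau=EZ_0^2$, so that $c_k^2EV^2=\sigma_k^2-\tau$. For unit noises,
$$
c_1=-c_2=\tfrac12,\qquad Z_0=\tfrac12(Z_1+Z_2),\qquad \tau=\tfrac12(1+\rho).
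$$
On a symmetric channel $A$ and $D$ are independent.

Logarithms are to base 2. In $\pm$ and $\mp$, the upper sign belongs to receiver 1. Bold letters denote blocks of length $m$, and $J$ is the $m\times m$ delay matrix, with ones just below the diagonal. Constants in $O(\cdot)$ do not depend on $m$.

We use one standard coding theorem.

**Lemma 1.** *Let $\mathbf S=(\mathbf S_1,\mathbf S_2)$, and let $(U,\mathbf S)$ be independent of the noises. Let each $X_i$ be a function of $U$, $\mathbf S$ and the noises before time $i$. If $E\|\mathbf X\|^2\le mP'$ with $P'\ge P$, then*
$$
C_{\rm fb}\ \ge\ \frac{P}{P'}\cdot\frac1m\min_k\big[I(U;\mathbf Y_k)-I(U;\mathbf S)\big].
$$

Restarting the rule in each block creates a memoryless channel with input $U$, state $\mathbf S$ and no feedback. The lemma is the multicast Gel'fand–Pinsker bound [1, Sec. III-A] for that channel, with the usual extension to continuous alphabets and a cost constraint [17]. The factor $P/P'$ accounts for staying silent part of the time. In our applications either $U$ is independent of $\mathbf S$ or all variables are jointly Gaussian.

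## III. High-SINR Case

Write $\bar\sigma^2=(\sigma_1^2+\sigma_2^2)/2$ and $\delta=(\sigma_1^2-\sigma_2^2)/2$.

**Theorem 1.** *For any fixed covariances of the interferences and the noises in Definition 1,*
$$
C_{\rm fb}=\frac12\log\frac{P}{N^*}+o(1)\qquad\text{as }P\to\infty,
$$
*where*
$$
N^*=\max_{0\le t\le\tau}f(t),\qquad f(t)=\bar\sigma^2-t+\sqrt{\delta^2+4qt}. \tag{2}
$$

The scheme rests on the following construction.

**Lemma 2.** *Let $M_1,M_2>0$ satisfy $M_1+M_2<4q$ and $M_1M_2\ge4q\tau$. For every $m$ there is a block $\mathbf X'$, linear in the interferences and the strictly past noises, such that $E\|\mathbf X'\|^2=O(m)$ and*
$$
h(\mathbf X'+\mathbf S_k+\mathbf Z_k)\le\frac m2\log 2\pi e(\sigma_k^2-\tau+M_k)+O(1),\qquad k=1,2 .
$$

*Proof.* **Choice of filter:** For complex $w$ let
$$
g(w)=M_1|1+c_2w|^2+M_2|1+c_1w|^2 .
$$
Since $g(0)<4q$, the set $\{g=4q\}$ is a circle with real center $w_0$ and radius $r>|w_0|$. Put $b=w_0/r$ and
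$$
\Phi(z)=w_0+r\,\frac{z-b}{1-bz}=\frac{r(1-b^2)z}{1-bz}.
$$
Then $\Phi(0)=0$, and $g(\Phi(z))=4q$ whenever $|z|=1$. Define
$$
T_1=I+c_2\Phi(J),\qquad T_2=I+c_1\Phi(J),\qquad K=M_1T_1T_1^{\mathsf T}+M_2T_2T_2^{\mathsf T}.
$$
The matrices $T_1,T_2$ commute and are lower triangular with unit diagonal. Their operator norms are $O(1)$ because $|b|<1$.

We need two facts about $K$. First, $c_1T_1-c_2T_2=I$, so the Cauchy–Schwarz inequality gives
$$
\|x\|^2\le\big(c_1^2/M_1+c_2^2/M_2\big)\,x^{\mathsf T}Kx .
$$
Thus $\|K^{-1}\|=O(1)$.

Second, $K-4qI$ has rank at most one. Let $t_{k,j}$ be the coefficients of the power series defining $T_k$, with $t_{k,j}=0$ for $j<0$. Then
$$
K_{ii'}=\sum_kM_k\sum_{j\ge1}t_{k,i-j}\,t_{k,i'-j}.
$$
If $j$ ran over all integers, this would be a Fourier coefficient of the constant function $g\circ\Phi=4q$, namely $4q\,\mathbf 1\{i=i'\}$. The terms with $j\le0$ add up to a constant multiple of $b^{i-1}b^{i'-1}$, which proves the claim.

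The two facts show that $\operatorname{tr}K=4qm+O(1)$, and that $K^{-1}-I/(4q)$ has rank at most one and norm $O(1)$.

**Encoding:** Let
$$
\mathbf X'=-\mathbf A+c_1c_2\Phi(J)\mathbf V+(T_1T_2-I)\mathbf Z_0+\big(M_1T_1T_1^{\mathsf T}-M_2T_2T_2^{\mathsf T}\big)K^{-1}\mathbf D. \tag{3}
$$
The matrices acting on the noises are strictly lower triangular. All the matrices have bounded norm, so $E\|\mathbf X'\|^2=O(m)$. By (1),
$$
\mathbf X'+\mathbf S_k+\mathbf Z_k=T_k\boldsymbol\Xi_k,
$$
where
$$
\begin{aligned}
\boldsymbol\Xi_1&=c_1\mathbf V+T_2\mathbf Z_0+2M_1T_1^{\mathsf T}K^{-1}\mathbf D,\\
\boldsymbol\Xi_2&=c_2\mathbf V+T_1\mathbf Z_0-2M_2T_2^{\mathsf T}K^{-1}\mathbf D.
\end{aligned} \tag{4}
$$

**Entropy:** The blocks $\mathbf V,\mathbf Z_0,\mathbf D$ are independent and white. Using $\tau\le M_1M_2/(4q)$, we get
$$
\begin{aligned}
E\|\boldsymbol\Xi_1\|^2&=m(\sigma_1^2-\tau)+\tau\operatorname{tr}T_2T_2^{\mathsf T}+\frac{M_1^2}{4q}\operatorname{tr}T_1T_1^{\mathsf T}+O(1)\\
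&\le m(\sigma_1^2-\tau)+\frac{M_1}{4q}\operatorname{tr}K+O(1)\\
&=m(\sigma_1^2-\tau+M_1)+O(1).
\end{aligned}
$$
The same calculation applies to $\boldsymbol\Xi_2$. Since $\det T_k=1$, we have $h(T_k\boldsymbol\Xi_k)=h(\boldsymbol\Xi_k)$, and the Gaussian bound on entropy completes the proof. ∎

*Proof of Theorem 1.* The converse is in Appendix I. For achievability, send $\mathbf X=\mathbf X_c+\mathbf X'$. Here $\mathbf X'$ is a correction of power at most $\kappa$, with $\kappa$ independent of $P$ and $m$. The block $\mathbf X_c$ is i.i.d. $\mathcal N(0,P-\kappa)$, independent of the interferences and noises. Lemma 1 with $U=\mathbf X_c$ and $h(\mathbf Y_k)\ge h(\mathbf X_c)$ gives
$$
C_{\rm fb}\ge\frac12\log2\pi e(P-\kappa)-\frac1m\max_kh(\mathbf X'+\mathbf S_k+\mathbf Z_k). \tag{5}
$$
If $q=0$, take $\mathbf X'=-\mathbf A$. The larger disturbance variance is then $\bar\sigma^2+|\delta|=N^*$.

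If $q>0$, put $t_1=q-\delta^2/(4q)$. On $t\ge0$, the function $f$ increases up to $\max(t_1,0)$ and decreases thereafter. There are three cases.

1. If $t_1<0$, take $\mathbf X'=-\mathbf A-\operatorname{sgn}(\delta)\mathbf D$. The disturbance variances are $\bar\sigma^2+|\delta|$ and $\bar\sigma^2-|\delta|+4q$. Since $|\delta|>2q$, the larger is $f(0)=N^*$.

2. If $0\le t_1\le\tau$, take $\mathbf X'=-\mathbf A-\frac{\delta}{2q}\mathbf D$. Both variances equal $\bar\sigma^2+q+\delta^2/(4q)=f(t_1)=N^*$.

3. If $t_1>\tau$, fix $t\in(\tau,t_1)$ and set $M_k=\sqrt{\delta^2+4qt}\mp\delta$. Then $M_1M_2=4qt$ and $M_1+M_2<4q$, so Lemma 2 applies. For both receivers,
$$
\sigma_k^2-\tau+M_k=\bar\sigma^2-\tau+\sqrt{\delta^2+4qt},
$$
which tends to $f(\tau)=N^*$ as $t\downarrow\tau$. In (5), let $m\to\infty$, then $P\to\infty$, then $t\downarrow\tau$. ∎

For independent interferences of power $Q$ we have $q=Q/2$. Comparing (2) with the capacity without feedback [1, Corollary 1], quoted in Section I, gives the following.

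**Corollary 1.** *For independent interferences of power $Q$ and unit noises with correlation $\rho$,*
$$
N^*=\begin{cases}1+Q/2,& Q\le1+\rho,\\[2pt] \dfrac{1-\rho}2+\sqrt{(1+\rho)Q},& Q\ge1+\rho.\end{cases}
$$
*The gain $\lim_{P\to\infty}(C_{\rm fb}-C)$ is positive if and only if $\rho<1$ and $Q>1+\rho$. For $\rho>-1$ it tends to $\frac14\log\frac2{1+\rho}$ as $Q\to\infty$. For $\rho=-1$ the interference causes no loss at high SINR.*

### Some Further Remarks

1) *The filter for unit noises.* Suppose $q>\tau>0$, and put $s=\sqrt{q/\tau}$ and $a=\sqrt{s-1}$. Lemma 2 applies with $M_1=M_2=2\sqrt{q\tau}$. It gives $\Phi(z)=2az$, $T_k=I\mp aJ$ and $K=2M_1(I+a^2JJ^{\mathsf T})$. For $3\le i\le m-1$, (3) reads
$$
X_i'=-A_i-\frac a2V_{i-1}-a^2Z_{0,i-2}-\frac as\,(D_{i-1}+D_{i+1}). \tag{6}
$$

2) *Why it works.* Under (6), receiver $k$ sees the disturbance $\Xi_{k,i}\mp a\Xi_{k,i-1}$. Given the message, it can compute the second term from its past. By (4), the two computed terms differ by
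$$
-a(\Xi_{1,i-1}+\Xi_{2,i-1})=2(1-1/s)D_i-2aZ_{0,i-1}.
$$
This difference absorbs part of $S_{1,i}-S_{2,i}$, which no input can cancel directly. The noise $V$ does not enter it. Instead, $V$ moves both terms by the same amount, and feedback lets the transmitter follow that movement.

3) *Some lookahead is necessary.* Suppose the interference is known only causally. Then $U_i=(W,S_1^{i-1},S_2^{i-1},Y_1^{i-1},Y_2^{i-1})$ is independent of the current interference, and $I(W;Y_k^n)\le\sum_iI(U_i;Y_{k,i})$. The same $U_i$ serves both receivers, so the resulting bound is achievable without feedback. Feedback is therefore useless with no lookahead. By (6), one symbol of lookahead yields its full high-SINR value for unit noises.

## IV. Symmetric Case at Finite Power

Throughout this section the channel is symmetric. For $s\ge1$ define the increasing functions
$$
\begin{aligned}
p_+(s)&=\tau(s^2-1)+(1-\tau)(s-1),\\
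p_-(s)&=\tau(s^2-1)+(1-\tau)(s-1/s).
\end{aligned}
$$

**Theorem 2.** *On a symmetric channel, $R_-\le C_{\rm fb}\le R_+$ for every $P>0$, where, for $\ast\in\{+,-\}$,*
$$
R_\ast=\max_{s\ge1:\ p_\ast(s)\le P}\ \frac12\log\frac{s\,(P+1+q)}{p_\ast(s)+1+q}. \tag{7}
$$
*Moreover, $R_+-R_-<0.04$ if $\rho\ge0$, and $R_+-R_-\le\frac12\log\frac54$ for every $\rho$.*

Let $s_P$ solve $p_+(s_P)=P$. Since $(p_+(s)+1+q)/s=\tau s+1-\tau+q/s$, the upper bound is
$$
R_+=\begin{cases}
\frac12\log\Big(1+\dfrac P{1+q}\Big),& q\le\tau,\\[8pt]
\frac12\log\dfrac{P+1+q}{1-\tau+2\sqrt{q\tau}},& \tau<q\le\tau s_P^2,\\[8pt]
\frac12\log s_P,& q>\tau s_P^2.
\end{cases} \tag{8}
$$

*Proof.* The upper bound is proved in Appendix II, and the gap is estimated in Appendix III. The lower bound combines known ideas. We take the superposition code of [1] and replace its time-shared layer by the linear broadcast code of [9], [10]. The interference is removed from that layer in advance, as in [4], [12].

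By continuity it suffices to fix $s=a^2>1$ with $P_c=P-p_-(s)>0$. In this proof, index a block by $i=0,\dots,m-1$.

**Feedback layer:** Let
$$
F(z)=-\frac{(a^2-a^{-2})\,z/a}{1-z^2/a^2},\qquad \mathbf X_f=F(J)\big(\tfrac12\mathbf V+aJ\mathbf Z_0\big).
$$
The squared coefficients of $F$ sum to $s-1/s$. Each symbol of $\mathbf X_f$ therefore has power at most $(s-1/s)(1-\tau+s\tau)=p_-(s)$.

Put $\lambda_k=\pm1/a$ and $\langle\mathbf y\rangle_k=\sum_iy_i\lambda_k^i$. We have
$$
\mathbf X_f+\mathbf Z_k=\tfrac12\big(F(J)\pm I\big)\mathbf V+\big(aJF(J)+I\big)\mathbf Z_0 .
$$
The series $F(z)\pm1$ and $azF(z)+1$ vanish at $\lambda_k$, and their $i$th coefficients are $O(a^{-i})$. For any series $H$ with these two properties, the coefficient of $y_j$ in $\langle H(J)\mathbf y\rangle_k$ is
$$
\lambda_k^j\sum_{i<m-j}H_i\lambda_k^i=-\lambda_k^j\sum_{i\ge m-j}H_i\lambda_k^i=O(a^{j-2m}).
$$
Hence $\langle\mathbf X_f+\mathbf Z_k\rangle_k$ has variance $O(a^{-2m})$.

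**Encoding:** Let $\theta\sim\mathcal N(0,1)$. Let $\mathbf X_c$ vanish at $i=0,1$ and be i.i.d. $\mathcal N(0,P_c)$ elsewhere. These are independent of each other and of the interferences and noises. Let $\mathbf X_e$ be the unique block supported on $\{0,1\}$ with
$$
\langle\mathbf X_e+\mathbf X_c+\mathbf S_k\rangle_k=\theta,\qquad k=1,2 .
$$
Its expected energy is $O(1)$, because $\sum_ia^{-2i}<\infty$. Send $\mathbf X_e+\mathbf X_c+\mathbf X_f$, whose expected energy is at most $mP+O(1)$.

Put $\nu=p_-(s)+1+q$ and $\alpha=P_c/(P_c+\nu)$. Take $U=\big(\theta,(X_{c,i}+\alpha A_i)_{i\ge2}\big)$.

**Rate:** Receiver $k$ can estimate $\theta$ by $\langle\mathbf Y_k\rangle_k$, with mean squared error $O(a^{-2m})$. For $i\ge2$ it can estimate $X_{c,i}+\alpha A_i$ by $\alpha Y_{k,i}$. The error is
$$
(1-\alpha)X_{c,i}-\alpha(X_{f,i}\pm D_i+Z_{k,i}),
$$
whose variance is at most $P_c\nu/(P_c+\nu)$. Therefore
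$$
\begin{aligned}
I(U;\mathbf Y_k)-I(U;\mathbf S)&=h(U\mid\mathbf S)-h(U\mid\mathbf Y_k)\\
&\ge\frac m2\log s+\frac{m-2}2\log\frac{P_c+\nu}{\nu}-O(1).
\end{aligned}
$$
Since $P_c+\nu=P+1+q$, Lemma 1 gives the lower bound as $m\to\infty$. ∎

This superposition code does not suffice for Theorem 1. If $0<\tau<1$ and $q>\tau$, its effective noise $\min_{s\ge1}(p_-(s)+1+q)/s$ exceeds $N^*$, because $p_-(s)>p_+(s)$ for $s>1$. The filter (6), in contrast, can be made exactly optimal at finite power when $A=0$.

**Theorem 3.** *On a symmetric channel, $C_{\rm fb}=R_+$ in each of the following cases:*

(i) *$q\le\tau$;*

(ii) *$S_2=-S_1$, $q>\tau>0$, and $P\ge p_+\big(\sqrt{q/\tau}\big)$.*

*In case (ii),*
$$
C_{\rm fb}=\frac12\log\frac{P+1+q}{1-\tau+2\sqrt{q\tau}} .
$$

*Proof.* In case (i), the choice $s=1$ in (7) gives $R_-=R_+$.

In case (ii), take $s$, $a$ and $\mathbf X'$ as in (6), with $A=0$. For $3\le i\le m-1$,
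$$
E(X_i')^2=a^2(1-\tau)+a^4\tau+2a^2\tau=p_+(s).
$$
The other three symbols have bounded power. Add an independent i.i.d. $\mathcal N(0,P-p_+(s))$ block $\mathbf X_c$. The expected energy is then $mP+O(1)$. For $3\le i\le m-1$, the input $X_i$ is independent of $D_i$ and $Z_{k,i}$, so $EY_{k,i}^2=P+1+q$. At the other three times this variance is at least 1.

The output is colored, which wastes entropy. We whiten it with rotations that form part of the codeword.

**Encoding:** Use $m$ stages of $\ell$ symbols each, so that $X_i,D_i,Z_{k,i},Y_{k,i}$ now lie in $\mathbb R^\ell$. Let $O_1,\dots,O_m$ be independent Haar-distributed orthogonal matrices, independent of all else. The rotated variables $D_i^*=O_i^{\mathsf T}D_i$ and $Z_{k,i}^*=O_i^{\mathsf T}Z_{k,i}$ have the original joint law and are independent of the matrices.

Run an independent copy of the block scheme on each of the $\ell$ rotated coordinates. This produces inputs $X_i^*$ and outputs $Y_{k,i}^*$. Transmit $X_i=O_iX_i^*$, which uses only noise from earlier stages. Then $Y_{k,i}=O_iY_{k,i}^*$.

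Let $U$ consist of the matrices and the $\ell$ copies of $\mathbf X_c$. It is independent of the interference. Writing $\mathbf Y_k$ for all $\ell m$ outputs, Lemma 2 gives
$$
\frac{h(\mathbf Y_k\mid U)}{\ell m}\le\frac12\log2\pi e\big(1-\tau+2\sqrt{q\tau}\big)+O(1/m). \tag{9}
$$

**Output entropy:** Fix $k$, and let $r_i=\|Y_{k,i}\|^2$ and $\mathbf r=(r_1,\dots,r_m)$. Given $\mathbf r$, the vectors $Y_{k,i}$ are independent and uniform on spheres. The product of their marginal laws has the same conditional law given $\mathbf r$. The chain rule for divergence thus gives
$$
\sum_ih(Y_{k,i})-h(\mathbf Y_k)=\sum_ih(r_i)-h(\mathbf r). \tag{10}
$$

The vector $\mathbf r$ is a sum of $\ell$ i.i.d. copies of $(G_1^2,\dots,G_m^2)$, where $\mathbf G$ is the output of one copy of the block scheme. The Gaussian vector $\mathbf G$ is nonsingular, since each symbol contains fresh noise. Its signs carry at most $m$ bits, so
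$$
h(\mathbf r)\ge h(G_1^2,\dots,G_m^2)\ge h(\mathbf G)-m+\sum_iE\log|2G_i|>-\infty .
$$
Also $h(r_i)\le\frac12\log\big(2\pi e\,\ell\operatorname{Var}G_i^2\big)$. For fixed $m$, then, (10) is at most $\frac m2\log\ell$ plus a constant.

Each $Y_{k,i}$ is white Gaussian with variance $EG_i^2$ per coordinate. Hence
$$
\liminf_{\ell\to\infty}\frac{h(\mathbf Y_k)}{\ell m}\ge\frac12\log2\pi e(P+1+q)-O(1/m).
$$
Subtract (9), apply Lemma 1, and let $m\to\infty$. The result is the middle line of (8). ∎

**Corollary 2.** *Consider a symmetric channel with $\rho<1$.*

(i) *If $q\le\tau$, then $C_{\rm fb}=C$ for every $P$.*

(ii) *If $q>\tau$, then $C_{\rm fb}>C$ for all sufficiently large $P$.*

(iii) *If $q>1$, then $C_{\rm fb}>C$ for every $P>0$.*

*Proof.* For (i), the first line of (8) is achieved without feedback by dirty paper coding against $A$, with $D$ treated as noise [1].

For the other parts, $C$ does not depend on $\rho$, so it is at most the feedback capacity at $\tau=1$. Part (ii) then follows from Theorem 1, because $f$ is strictly increasing on $[0,q]$. For (iii), the maximum defining $R_+$ at $\tau=1$ is attained at some $s>1$ with $s^2-1\le P$. At the actual value $\tau<1$ we have $p_-(s)<s^2-1$. The same $s$ is therefore feasible for $R_-$ and gives a larger rate. ∎

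## V. Concluding Remarks

Feedback can increase the capacity of carbon copying, although it increases neither the capacity of dirty paper coding nor that of multicasting without interference. For two Gaussian receivers at high SINR, its entire effect is to restrict the maximization in (2) to $t\le\tau$. Here $\tau$ is the noise variance that would remain if the receivers could pool their outputs on a channel without interference.

We have not found the exact capacity at finite power for independent interferences when $\rho<1$ and $Q>1+\rho$. There, Theorem 2 locates it only to within the stated gap. We also have no matching result for three or more receivers, or for feedback from only one of the two.

## Appendix I: Proof of the Converse in Theorem 1

For a random $n$-vector $B$, write $\mathsf N(B\mid\Omega)=2^{2h(B\mid\Omega)/n}/(2\pi e)$. We use the conditional entropy power inequality [17]: if $B$ is scalar and $G\sim\mathcal N(0,v)$ is independent of $(B,\Omega)$, then
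$$
2^{2h(B+G\mid\Omega)}\ge2^{2h(B\mid\Omega)}+2\pi e\,v .
$$

**Lemma 3.** *Fix a feedback code, and let $(\Omega,W,S_1^n,S_2^n)$ be independent of the noises. Put $N_k=\mathsf N(Y_k^n\mid\Omega)$ and $q'=\mathsf N(D^n\mid\Omega)$. Then $N_k\ge\sigma_k^2$, and for $0\le t\le\tau$,*
$$
(N_1-\sigma_1^2+t)(N_2-\sigma_2^2+t)\ge4q't. \tag{11}
$$

*Proof.* Each $Y_{k,i}$ contains the fresh noise $Z_{k,i}$, so the chain rule gives $N_k\ge\sigma_k^2$. This proves (11) if $q't=0$. Assume $q't>0$.

By (1) and $t\le\tau$, we can realize the noises as $Z_{k,i}=Z_i'+V_{k,i}$. Here the triples $(Z_i',V_{1,i},V_{2,i})$ are i.i.d. Gaussian and independent of $(\Omega,W,S_1^n,S_2^n)$, and $Z_i'\sim\mathcal N(0,t)$ is independent of $(V_{1,i},V_{2,i})$. Thus $EV_{k,i}^2=\sigma_k^2-t$. Put
$$
\mathcal V=(V_1^n,V_2^n),\qquad B_{k,i}=X_i+S_{k,i}+Z_i' .
$$
All entropies below are finite. The power constraint bounds them above. They are bounded below because $q'>0$ and each $B_{k,i}$ contains the fresh noise $Z_i'$.

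We first remove $\mathcal V$, by the method of [15]. The variable $V_{k,i}$ is independent of $(B_{k,i},Y_k^{i-1},\Omega)$, even with feedback. Let
$$
\psi_k(u)=\tfrac12\log\big(2^{2u}+2\pi e(\sigma_k^2-t)\big),
$$
which is increasing and convex. The entropy power inequality, followed by further conditioning on $\mathcal V$, gives
$$
\begin{aligned}
h(Y_{k,i}\mid Y_k^{i-1},\Omega)&\ge\psi_k\big(h(B_{k,i}\mid Y_k^{i-1},\Omega)\big)\\
&\ge\psi_k\big(h(B_{k,i}\mid B_k^{i-1},\Omega,\mathcal V)\big).
\end{aligned}
$$
Averaging over $i$ and using Jensen's inequality, we obtain
$$
N_k-\sigma_k^2+t\ \ge\ \mathsf N(B_k^n\mid\Omega,\mathcal V). \tag{12}
$$

The sequences $B_1^n$ and $B_2^n$ contain the same noise, so we can argue as in [1]. Since $B_1^n-B_2^n=2D^n$,
$$
\begin{aligned}
\sum_kh(B_k^n\mid\Omega,\mathcal V)&\ge h(B_1^n,B_2^n\mid\Omega,\mathcal V)\\
&=h(2D^n\mid\Omega)+\sum_ih(B_{1,i}\mid B_1^{i-1},D^n,\Omega,\mathcal V)\\
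&\ge\frac n2\log(2\pi e\cdot4q')+\frac n2\log(2\pi e\,t).
\end{aligned} \tag{13}
$$
For the last step, condition the $i$th term further on $W$, $S_1^n$, $S_2^n$ and $Z_1',\dots,Z_{i-1}'$. The conditioning then determines $X_i+S_{1,i}$ and is independent of $Z_i'$.

By (13), the product over $k$ of the right sides of (12) is at least $4q't$. ∎

Apply the lemma with $\Omega=W$, so that $q'=q$. Let $N=\max(N_1,N_2)$. Both factors in (11) are nonnegative, so replacing each $N_k$ by $N$ gives
$$
(N-\bar\sigma^2+t)^2-\delta^2\ge4qt .
$$
Hence $N\ge f(t)$ for every $t\in[0,\tau]$, that is, $N\ge N^*$.

Choose $k$ with $N_k=N$. Fano's inequality gives, with $\varepsilon_n\to0$,
$$
R-\varepsilon_n\le\frac1nI(W;Y_k^n)\le\frac12\log\frac{(\sqrt P+\sqrt{Q_k})^2+\sigma_k^2}{N^*}.
$$
For either $k$, the right side is $\frac12\log(P/N^*)+o(1)$ as $P\to\infty$. ∎

## Appendix II: Proof of the Upper Bound in Theorem 2

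We reveal part of the interference to the receivers; compare [7, Lemma I.2]. Fix $q'\in[0,q]$. Write $D=D'+D''$, where $D'$ and $D''$ are white Gaussian with powers $q'$ and $q-q'$, independent of each other and of $A$. Let $\Gamma=(A^n,(D'')^n)$ and $\Omega=(W,\Gamma)$. Then $\mathsf N(D^n\mid\Omega)=q'$.

Since $\Gamma$ is independent of $W$, Fano's inequality gives
$$
n(R-\varepsilon_n)\le I(W;Y_k^n\mid\Gamma)\le h\big(X^n\pm(D')^n+Z_k^n\big)-h(Y_k^n\mid\Omega).
$$
The noise $Z_{k,i}$ is independent of $(X_i,D_i')$, and the cross terms $\pm2EX_iD_i'$ cancel between the receivers. So $E(X_i\pm D_i'+Z_{k,i})^2$, averaged over $i$ and $k$, is at most $P+1+q'$. Averaging the two Fano bounds gives
$$
R-\varepsilon_n\le\frac12\log\frac{P+1+q'}{\sqrt{N_1N_2}} .
$$
By the Cauchy–Schwarz inequality and (11),
$$
\sqrt{N_1N_2}\ge1-t+\sqrt{(N_1-1+t)(N_2-1+t)}\ge1-t+2\sqrt{q't}.
$$
Therefore
$$
C_{\rm fb}\le\frac12\log\frac{P+1+q'}{1-t+2\sqrt{q't}},\qquad 0\le q'\le q,\quad 0\le t\le\tau .
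$$
The three lines of (8) follow from the choices $(q',t)=(q,q)$, $(q,\tau)$ and $(\tau s_P^2,\tau)$. For the last choice, $P+1=\tau s_P^2+(1-\tau)s_P$, so the ratio equals $s_P$. ∎

## Appendix III: Gap Between the Bounds in Theorem 2

Let $s$ attain the maximum defining $R_+$. Since $p_-\ge p_+$ and $p_-(1)=0$, there is an $x\in[1,s]$ with $p_-(x)=p_+(s)$. This $x$ is feasible for $R_-$, and (7) gives
$$
R_+-R_-\le\tfrac12\log(s/x).
$$
By convexity of $p_+$,
$$
(2\tau x+1-\tau)(s-x)\le p_+(s)-p_+(x)=(1-\tau)(1-1/x).
$$
Thus
$$
\frac sx\le1+\frac{(1-\tau)(x-1)}{x^2(2\tau x+1-\tau)} .
$$
The last fraction is at most $(x-1)/x^2\le\frac14$, which gives the bound for general $\rho$.

If $\rho\ge0$, then $\tau\ge\frac12$ and the fraction is at most $(x-1)/(x^2(2x+1))$. On $x\ge1$ this is largest at $x=(5+\sqrt{57})/8$, where it is below $0.056$. Finally, $\frac12\log1.056<0.04$. ∎
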